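# Margin-LinEXP3: Optimal Best-of-Both-Worlds Rates for Linear Contextual Bandits under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic linear contextual bandits, the classical margin and diversity conditions permit $\mathcal O(\log n)$ regret over $n$ rounds. Among algorithms that also guarantee $\widetilde{\mathcal O}(\sqrt n)$ regret against adversarial losses, the best known bound under these conditions is $\widetilde{\mathcal O}(n^{1/3})$, and it requires access to the context distribution. We close this gap with Margin-LinEXP3, a polynomial-time algorithm that needs neither the distribution nor a simulator. For every margin exponent and corruption level, with or without diversity, it attains the minimax dependence on the horizon and the corruption up to logarithmic factors. None of these quantities but the horizon is an input. Given a bound on the diversity constant, a variant attains the stochastic rates $n^{(1-\alpha)/2}$, $\log n$, and $1$ for margin exponents $\alpha<1$, $\alpha=1$, and $\alpha>1$, with no extra logarithms. We prove matching lower bounds.

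**Keywords:** Linear contextual bandits, best-of-both-worlds, margin condition, adversarial corruption, LinEXP3

## 1 Introduction

In a linear contextual bandit, the learner sees a random set of feature vectors, selects one, and observes a loss whose mean is linear in the selected vector. If the loss vector changes arbitrarily, the optimal regret is of order $\sqrt n$. If it is fixed, regret can be much smaller. A best-of-both-worlds (BoBW) algorithm achieves both guarantees without being told the regime.

With continuous contexts, the gap between the two best actions is usually not bounded away from zero. The standard stochastic theory therefore uses two other conditions [2, 3]. A *margin* condition says that near-ties are rare, and a *diversity* condition says that the optimal actions cover every direction. With margin exponent one, the optimal regret is $\Theta(\log n)$.

The strongest BoBW guarantee we know for these instances is $\widetilde{\mathcal O}(n^{1/3})$, due to Kato and Ito [10]. This leaves open whether adversarial robustness has a polynomial price in the classical model. We show that it does not.

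Our argument has a parallel in the meta-learning analysis of Li, Xu, and Xie [1]. They charge a softmax prior its *transfer complexity*, the log-loss of the comparator's action on an independent context set. A margin condition makes this charge vanish as the prior becomes accurate and sharp. We track the same log-loss over consecutive rounds of a single task, using a slightly flattened copy of the current policy as the prior for the next round. Flattening releases a multiple of the transfer complexity, which pays for the error of estimating the context distribution. When the current policy is diverse, it also pays for the variance of bandit feedback.

**Contributions.**

1. We give one algorithm with adversarial regret $\widetilde{\mathcal O}(\sqrt{d^3n})$, stochastic regret $\widetilde{\mathcal O}(n^{1/(2+\alpha)})$ under margin exponent $\alpha$, and stochastic regret $\widetilde{\mathcal O}(n^{(1-\alpha)_+/2})$ when diversity also holds. To our knowledge, it is the first polynomial-time BoBW algorithm for this model that needs no access to the context distribution.
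2. We remove the extra logarithms from the last rate when a bound on the diversity constant is available.
3. We determine the price of corruption in both regimes by matching upper and lower bounds. It is $\sqrt C$ for $\alpha\ge1$ in general, and already for $\alpha\ge1/2$ under diversity.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 give the algorithm and its guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Stochastic Linear Contextual Bandits.** Goldenshluger and Zeevi [2] proved the $\Theta(\log n)$ rate under margin and diversity conditions. Bastani et al. [3] treat general margin exponents under a stronger diversity condition. Hao et al. [4] and Papini et al. [5] study the form of diversity used here. These works assume a fixed loss vector.

**Adversarial Linear Contextual Bandits.** Neu and Olkhovskaya [6] introduced LinEXP3 and its ghost-sample analysis for a known context distribution. Without a simulator, Liu et al. [7] obtain $\widetilde{\mathcal O}(d^2\sqrt n)$ in polynomial time, and van Erven et al. [8] obtain $\widetilde{\mathcal O}(\min\{d^2\sqrt n,\sqrt{d^3n\log k}\})$. Our adversarial bound matches the second expression up to logarithms, and we claim no improvement in that regime. Li et al. [1] study transfer across tasks and do not consider BoBW guarantees.

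**Best-of-Both-Worlds Algorithms.** Kuroki et al. [9] obtain polylogarithmic stochastic regret under a uniform gap. Kato and Ito [10] sharpen this result, and prove $\widetilde{\mathcal O}(n^{1/(2+\alpha)})$ under a margin condition without assuming diversity. Both works need information about the context distribution or a sampler for it. Related gap-dependent results cover semi-bandit feedback [11] and finite policy classes [12].

Several of our tools come from earlier work. The quadratic bonus and uniform convergence over quadratic scores follow [7]. Shrinking the cumulative score to create negative regret follows [14, 8]. We also use self-bounding [13], entropy-dependent learning rates [15], second-order corrections [17], and an eigenvalue test similar to that of Greedy-First [3]. Theorem 5.5 is a bandit counterpart of the adaptivity of decreasing-rate Hedge [16], and our corruption lower bounds hide a gap as in [18].

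## 3 Preliminaries

### 3.1 Notation

There are $n\ge2$ rounds, $k\ge2$ actions, and $d$ features. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_A^2=v^TAv$, and $x_+=\max\{x,0\}$. The relation $\lesssim$ hides universal constants, and $\widetilde{\mathcal O}$ hides powers of $\Lambda=\log(kn)$.

### 3.2 The Linear Contextual Bandit Problem

Let $\mathcal H_t$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal H_t]$. In round $t$:

1. The environment chooses an $\mathcal H_t$-measurable $\theta_t$ with $\|\theta_t\|\le1$.
2. A context set $\mathcal B_t=(b_{t,1},\ldots,b_{t,k})\sim\mathcal D$ is drawn independently of $\mathcal H_t$ and revealed.
3. The learner selects $A_t\in[k]$ and observes $\ell_t\in[-1,1]$, whose conditional mean is $\langle b_{t,A_t},\theta_t\rangle$.

The unknown law $\mathcal D$ is an arbitrary distribution on $k$-tuples in the unit ball. For a measurable policy $\pi$, define
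$$
\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^n\langle b_{t,A_t}-b_{t,\pi(\mathcal B_t)},\theta_t\rangle,
\qquad \mathrm{Reg}=\sup_\pi\mathrm{Reg}(\pi).
$$
The ghost set $\mathcal B^0\sim\mathcal D$ is independent of the interaction, and $\mathbb E^0$ integrates over it alone.

### 3.3 Softmax Policies and Transfer Complexity

A *score* is a function $f(b)=\langle b,w\rangle+b^TWb$ with coefficients $w$ and $W$. Its softmax policy is $q(a\mid\mathcal B)\propto e^{-f(b_a)}$. The transfer complexity [1] of $q$ relative to $\pi$ is $\mathbb E^0[-\log q(\pi(\mathcal B^0)\mid\mathcal B^0)]$. We also use the selected second moment and the indecision of $q$:
$$
H(q)=\mathbb E^0\sum_a q(a\mid\mathcal B^0)\,b^0_a(b^0_a)^T,
\qquad
u(q)=\mathbb E^0\Big[1-\max_a q(a\mid\mathcal B^0)\Big].
$$
Replacing $\mathbb E^0$ by the average over $\mathcal B_1,\ldots,\mathcal B_{t-1}$ defines $\bar H_t(q)$ and $\bar u_t(q)$. For the current policy $q_t$, we abbreviate these four quantities as $H_t,u_t,\bar H_t,\bar u_t$.

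## 4 The Margin-LinEXP3 Algorithm

### 4.1 Overall Algorithm Structure

A round is *free* if the current policy already covers every direction well, and *paid* otherwise. Only paid rounds receive an exploration bonus, and their cost is charged to a budget $Z$. When the budget is exhausted, the algorithm doubles it and resets the score. Past contexts are kept. Let $M=\lceil c_0d^2\Lambda\rceil$, where $c_0\ge10$ is the universal constant of Lemma A.1.

**Algorithm 1: Margin-LinEXP3**

Play uniformly in the first $M$ rounds. Then set $Z=dM$ and open an epoch. Every epoch opens with score $f_t=0$ and clock $\tau_t=M$, and the clock advances by one per round. In each round $t>M$:

1. Let $q_t$ be the softmax policy of $f_t$. Let $S_t$ be the sum of $\bar u_j$ over the rounds $j\le t$ of the current epoch.
2. Set
$$
\omega_t=\max\Big\{\sqrt{\tfrac{10}{\tau_t}},\ \tfrac{Z}{Z+S_t}\Big\},\qquad
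\beta_t=\tau_t\omega_t,\qquad
\xi_t=\frac M{\tau_t},\qquad
\widehat H_t=\bar H_t+2\xi_tI.
$$
3. Declare the round free if $\lambda_{\min}(\widehat H_t)\ge256\,\xi_t/\omega_t^2$, and paid otherwise.
4. Observe $\mathcal B_t$, draw $A_t\sim q_t(\cdot\mid\mathcal B_t)$, and observe $\ell_t$.
5. With $g_t$ from (1), set $f_{t+1}=(1-2/\tau_t)f_t+g_t/\beta_t$.
6. If the sum of $dM/\beta_j$ over the paid rounds of the epoch exceeds $Z$, double $Z$ and open a new epoch.

Round $t$ takes $\mathcal O(tkd^2+d^3)$ arithmetic operations. Note that $\tau_t\le t-1$, $\omega_t\le1$, and $\beta_t^2\ge10\tau_t$, and that $\omega_t$ is nonincreasing within an epoch.

### 4.2 Loss Estimators

Let $\widehat\theta_t=\widehat H_t^{-1}b_{t,A_t}\ell_t$ and $\|b\|_t=\|b\|_{\widehat H_t^{-1}}$. The score increment is
$$
g_t(b)=\langle b,\widehat\theta_t\rangle+\mathbf 1\{t\text{ paid}\}\,
\frac{\langle b,\widehat\theta_t\rangle^2-10M\|b\|_t^2}{\beta_t}.
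\tag{1}
$$
The squared estimate controls large negative losses, so no forced exploration or eigenvalue assumption is needed. Unlike clipping, it keeps the score quadratic. This allows past contexts to be reused even though $q_t$ depends on them.

### 4.3 An Anytime Variant

This variant takes a number $\kappa\ge1$ in place of the horizon. It plays uniformly for $\lceil32\kappa^2\rceil$ rounds, and then runs a single epoch from the zero score with
$$
\tau_t=t-1,\qquad \omega_t=\sqrt{10/\tau_t},
$$
and with $M$ replaced by $M_t=c_0d^2\log(kt)$. A round is free if $\lambda_{\min}(\bar H_t)\ge1/(4\kappa)$, in which case $\bar H_t$ replaces $\widehat H_t$. Paid rounds are unchanged.

## 5 Theoretical Analysis

### 5.1 Margin, Diversity, and Corruption

Fix a reference vector $\theta^\star$ with $\|\theta^\star\|\le1$, unknown to the learner. Let $\pi^\star(\mathcal B)$ minimize $\langle b_a,\theta^\star\rangle$, with measurable tie-breaking, and let $b^\star$ be the corresponding vector. Define
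$$
\operatorname{gap}(\mathcal B)=\min_{a\ne\pi^\star(\mathcal B)}\langle b_a-b^\star,\theta^\star\rangle,
$$
$$
F(x)=\mathbb P(\operatorname{gap}(\mathcal B^0)\le x),\qquad
m_p(x)=\mathbb E^0\big[\operatorname{gap}^{-p}\,\mathbf 1\{\operatorname{gap}>x\}\big].
$$
The environment has *corruption at most $C$* if $\mathbb E\sum_t\|\theta_t-\theta^\star\|\le C$. The stochastic regime is $C=0$. As in [13], regret is always measured on the actual losses.

**Assumption 5.1 (Margin).** There are $\alpha,c>0$ such that $F(x)\le(cx)^\alpha$ for all $x>0$.

**Assumption 5.2 (Diversity).** $\mathbb E^0[b^\star(b^\star)^T]\succeq I/\kappa$.

After rescaling, the bounded-noise version of the model in [2] satisfies both assumptions with $\alpha=1$. To see this, place the covariate in the $a$-th block of $b_a$.

### 5.2 Regret of Margin-LinEXP3

**Theorem 5.3 (Simultaneous bounds).** Let $K=d^3\Lambda^6$. In every environment, Algorithm 1 satisfies
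$$
\mathrm{Reg}\lesssim\sqrt{Kn}.
\tag{2}
$$
If the corruption is at most $C$, then for every $x\in(0,1]$,
$$
\mathrm{Reg}\lesssim\frac Kx+\sqrt{K\big(nF(x)+Cm_1(x)\big)}.
\tag{3}
$$
If Assumption 5.2 also holds, then
$$
\mathrm{Reg}\lesssim\kappa K\big(1+m_1(x)\big)+\sqrt{\kappa K}\big(\sqrt n\,F(x)+\sqrt C\,m_{1/2}(x)\big).
\tag{4}
$$

For a uniform gap $\Delta$, taking $x=\Delta/2$ in (3) gives $K/\Delta+\sqrt{KC/\Delta}$.

**Corollary 5.4 (Margin rates).** Suppose Assumption 5.1 holds and $0\le C\le n$. For fixed $d,\alpha,c$, Algorithm 1 satisfies
$$
\mathrm{Reg}=\widetilde{\mathcal O}\Big(n^{1/(2+\alpha)}+\sqrt n\,(C/n)^{\min\{\alpha,1\}/2}\Big).
\tag{5}
$$
If Assumption 5.2 also holds with fixed $\kappa$, then
$$
\mathrm{Reg}=\widetilde{\mathcal O}\Big(n^{(1-\alpha)_+/2}+\sqrt n\,(C/n)^{\min\{\alpha,1/2\}}\Big).
\tag{6}
$$

### 5.3 Exact Stochastic Rates

**Theorem 5.5 (Anytime variant).** In every environment, the variant of Section 4.3 has $\mathrm{Reg}=\mathcal O(\sqrt n\log n)$. If $C=0$, Assumption 5.1 holds, and Assumption 5.2 holds with the input $\kappa$, then
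$$
\mathrm{Reg}=\begin{cases}\mathcal O(n^{(1-\alpha)/2}),&\alpha<1,\\ \mathcal O(\log n),&\alpha=1,\\ \mathcal O(1),&\alpha>1.\end{cases}
$$
The first constant depends only on $d,k,\kappa$. The others also depend on $\alpha,c$.

### 5.4 Lower Bounds

**Theorem 5.6 (Optimality).** Fix $\alpha>0$, $n\ge2$, and $C\in[0,n]$. Consider environments with $d=k=2$, margin parameters $(\alpha,c=2)$, and corruption at most $C$. The following hold for every learner, even one that knows $\mathcal D$.

1. Some such environment forces regret at least a universal constant times the expression in (5).
2. Some such environment satisfying Assumption 5.2 with $\kappa=12$ forces regret at least a universal constant times the expression in (6).
3. If $\alpha=1$, some uncorrupted environment with $\kappa=12$ forces regret $\Omega(\log n)$.

**Table 1.** Stochastic regret of algorithms whose adversarial regret is $\widetilde{\mathcal O}(\sqrt n)$.

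| Conditions | Kato and Ito [10], with access to $\mathcal D$ | This paper, without access | Lower bound |
|---|---|---|---|
| Margin only | $\widetilde{\mathcal O}(n^{1/(2+\alpha)})$ | $\widetilde{\mathcal O}(n^{1/(2+\alpha)})$ | $n^{1/(2+\alpha)}$ |
| Diversity, $\alpha<1$ | $\widetilde{\mathcal O}(n^{1/(2+\alpha)})$ | $\mathcal O(n^{(1-\alpha)/2})$ | $n^{(1-\alpha)/2}$ |
| Diversity, $\alpha=1$ | $\widetilde{\mathcal O}(n^{1/3})$ | $\mathcal O(\log n)$ | $\log n$ |
| Diversity, $\alpha>1$ | $\widetilde{\mathcal O}(n^{1/(2+\alpha)})$ | $\mathcal O(1)$ | $1$ |

## 6 Conclusion

The fast rates of stochastic linear contextual bandits are compatible with $\widetilde{\mathcal O}(\sqrt n)$ adversarial regret, even when the context distribution is unknown. One algorithm adapts to the margin, to diversity, and to corruption.

Our optimality claims concern $n$ and $C$. We have not optimized the dependence on $d$ or $\kappa$. The exact rates require a bound on $\kappa$, the running time is linear in $k$, and all guarantees are for expected pseudo-regret with bounded losses.

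## Appendix A: Proofs of the Theoretical Results

### A.1 Moments Estimated from Past Contexts

**Lemma A.1 (Uniform concentration).** There is a universal $c_0\ge10$ with the following property. Let $2\le t\le\nu$ and $\xi=c_0d^2\log(k\nu)/(t-1)$. On an $\mathcal H_t$-measurable event $\mathcal E_t$ of probability at least $1-\nu^{-4}$,
$$
|v^T(\bar H_t(q)-H(q))v'|\le\sqrt\xi\,\|v\|_{H(q)}+\xi\|v\|,\qquad
|\bar u_t(q)-u(q)|\le\sqrt{\xi u(q)}+\xi .
$$
These hold for all $v$, all $\|v'\|\le1$, and all softmax policies with $\|w\|,\|W\|\le2\nu^3$.

*Proof.* By homogeneity, take $\|v\|=1$. For fixed parameters, the variable $\sum_aq(a\mid\mathcal B)\langle b_a,v\rangle\langle b_a,v'\rangle$ lies in $[-1,1]$ and has second moment at most $\|v\|_{H(q)}^2$. The variable $1-\max_aq(a\mid\mathcal B)$ lies in $[0,1]$ and has second moment at most $u(q)$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ each empirical mean has error at most $\sqrt{2\sigma^2L/(t-1)}+2L/(t-1)$, where $\sigma^2$ is the corresponding second-moment bound.

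The parameters $(w,W,v,v')$ admit a $\nu^{-2}$-net of log-cardinality $\mathcal O(d^2\log\nu)$. Take a union bound over it with $L=\mathcal O(d^2\log\nu)$. Changing all scores by at most $\eta$ changes a softmax distribution by at most $2\eta$ in $\ell_1$. Passing to the net therefore changes every mean and second-moment bound by $\mathcal O(\nu^{-2})$, which is absorbed by enlarging $c_0$. ∎

Use $\nu=n$ for Algorithm 1 and $\nu=t$ for the anytime variant. In both cases $\xi_t\ge\xi$. Deterministically, $\|\widehat\theta_t\|\le\nu$, $\beta_t\ge1$, and, in paid rounds, $10M\|\widehat H_t^{-1}\|/\beta_t^2\le1/2$. The coefficients of $f_t$ thus have norm at most $2\nu^3$, so the lemma applies to $q_t$.

Since $\sqrt{\xi y}\le(y+\xi)/2$, on $\mathcal E_t$ the ridge estimate $\widehat H_t$ and the indecision estimate satisfy
$$
H_t\preceq2\widehat H_t,\qquad |\bar u_t-u_t|\le\tfrac12u_t+\tfrac32\xi_t .
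\tag{7}
$$
Because $\widehat H_t\succeq2\xi_tI$, we also have
$$
|v^T(H_t-\widehat H_t)\theta_t|\le\sqrt{\xi_t}\|v\|_{H_t}+3\xi_t\|v\|\le4\sqrt{\xi_t}\|v\|_{\widehat H_t}.
$$
Now $\mathbb E_t\widehat\theta_t=\widehat H_t^{-1}H_t\theta_t$ and $\mathbb E_t\widehat\theta_t\widehat\theta_t^T\preceq\widehat H_t^{-1}H_t\widehat H_t^{-1}$. Hence, on $\mathcal E_t$, every $y\in\mathbb R^d$ satisfies
$$
|\langle y,\mathbb E_t\widehat\theta_t-\theta_t\rangle|\le4\sqrt{\xi_t}\,\|y\|_t,\qquad
\mathbb E_t\langle y,\widehat\theta_t\rangle^2\le2\|y\|_t^2 .
\tag{8}
$$

### A.2 Transfer Complexity as a Potential

Fix a context set $\mathcal B$ and an action $a$. Write $q_i=q_t(i\mid\mathcal B)$, and drop the index $t$ from $\tau,\omega,\beta,\xi$. Define
$$
\Gamma_t=-\log q_a,\qquad r_t(\mathcal B,a)=\sum_{i\ne a}q_i\langle b_i-b_a,\theta_t\rangle,
$$
$$
h_t(\mathcal B)=\frac\tau2\log\sum_iq_i^{1-4/\tau}\ge0,\qquad
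T_t=g_t(b_a)+\frac\beta2\log\sum_iq_ie^{-2g_t(b_i)/\beta}.
$$

**Lemma A.2 (Flattened priors).** If an epoch opens with clock value $\tau_0$, then pathwise
$$
\sum_{t\in\text{epoch}}\big(\omega_t\Gamma_t-T_t\big)\le\tau_0\log k+\sum_{t\in\text{epoch}}\omega_th_t(\mathcal B).
$$

*Proof.* Let $\Gamma_t^+$ be the log-loss of $a$ after the update and before any reset. The updated policy is proportional to $q_i^{1-2/\tau}e^{-g_t(b_i)/\beta}$, so
$$
\Gamma_t^+=(1-2/\tau)\Gamma_t+\frac{g_t(b_a)}\beta+\log\sum_iq_i^{1/2-2/\tau}\cdot q_i^{1/2}e^{-g_t(b_i)/\beta}.
$$
Apply Cauchy–Schwarz to the sum and multiply by $\beta=\tau\omega$. This gives
$$
\omega\Gamma_t-T_t\le(\tau-1)\omega\Gamma_t-\tau\omega\Gamma_t^++\omega h_t .
$$
Within an epoch, $\Gamma_{t+1}=\Gamma_t^+\ge0$ and $(\tau_{t+1}-1)\omega_{t+1}\le\tau_t\omega_t$. The sum therefore telescopes, and the initial log-loss is $\log k$. ∎

**Lemma A.3 (Cost of flattening).** For Algorithm 1, $\mathbb E^0h_t(\mathcal B^0)\le6\Lambda(u_t+1/n)$. For the anytime variant, $h_t(\mathcal B)\le18k^{1/4}(1-q_a)^{3/4}$ for every $a$.

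*Proof.* Put $s=4/\tau$ and $\phi(p)=p^{1-s}-p$. Then $h_t\le(2/s)\sum_i\phi(q_i)$. Concavity gives $\phi(p)\le s(1-p)$.

In Algorithm 1, $s\le1/2$ and $s\Lambda\le1$. For $p\ge e^{-\Lambda}$, we have $\phi(p)\le p(e^{s\Lambda}-1)\le2s\Lambda p$. The function $\phi$ increases on $[0,1/4]$, and $e^{-\Lambda}=1/(kn)\le1/4$. Thus $\phi(p)\le2s\Lambda(p+1/(kn))$ for all $p$. Use the concavity bound for the most likely action and this bound for the others.

In the variant, $s\le1/8$, so $\phi(p)\le sp^{1-s}\log(1/p)\le8sp^{3/4}$. Use the concavity bound for $a$, and this bound with Hölder's inequality for the other actions. ∎

**Lemma A.4 (One round).** In every round of Algorithm 1, and in every paid round of the variant, on $\mathcal E_t$ we have
$$
\mathbb E_tT_t\le-r_t(\mathcal B,a)+\omega(1-q_a)+P_t(\mathcal B),
$$
where
$$
P_t(\mathcal B)=\mathbf 1\{t\text{ paid}\}\,\mathbf 1\{\mathcal E_t\}\,\frac{40M}\beta\sum_iq_i\|b_i\|_t^2,
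\qquad
\mathbb E^0P_t(\mathcal B^0)\le\mathbf 1\{t\text{ paid}\}\frac{80dM}\beta .
$$
Outside $\mathcal E_t$, we have $T_t\le-r_t(\mathcal B,a)+\mathcal O(\nu^2)$.

*Proof. Free rounds.* Let $\chi=\|\widehat H_t^{-1}\|\le\omega^2/(256\xi)$ and $y_i=2\langle b_i-b_a,\widehat\theta_t\rangle/\beta$. Then $|y_i|\le4\chi/\beta\le1$, so
$$
T_t=\frac\beta2\log\sum_iq_ie^{-y_i}\le\sum_{i\ne a}q_i\Big(-\langle b_i-b_a,\widehat\theta_t\rangle+\frac2\beta\langle b_i-b_a,\widehat\theta_t\rangle^2\Big).
\tag{9}
$$
By (8), $\mathbb E_tT_t\le-r_t+(1-q_a)(8\sqrt{\xi\chi}+16\chi/\beta)$. The last factor is at most $\omega/2+\omega/(16M)\le\omega$.

*Paid rounds.* Put $y_i=2\langle b_i,\widehat\theta_t\rangle/\beta$ and $z_i=20M\|b_i\|_t^2/\beta^2$. Then $2g_t(b_i)/\beta=y_i+y_i^2/2-z_i$. Also $z_i\in[0,1]$, because $\|b_i\|_t^2\le\tau/(2M)$ and $\beta^2\ge10\tau$.

The function $e^{-y-y^2/2}$ is at most $\sqrt e$, and its second derivative is at most $2/e<1$. Hence, for all real $y$ and all $z\in[0,1]$,
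$$
e^{-y-y^2/2+z}\le1-y+y^2/2+3z .
$$
It follows that
$$
T_t\le-\sum_{i\ne a}q_i\langle b_i-b_a,\widehat\theta_t\rangle
+\frac{\langle b_a,\widehat\theta_t\rangle^2-10M\|b_a\|_t^2}\beta
+\sum_iq_i\frac{\langle b_i,\widehat\theta_t\rangle^2+30M\|b_i\|_t^2}\beta .
\tag{10}
$$
By (8) and the inequality $4\sqrt\xi\,x\le\omega/2+8Mx^2/\beta$, the conditional mean of the first term is at most
$$
-r_t+\omega(1-q_a)+\frac{8M}\beta\Big(\|b_a\|_t^2+\sum_iq_i\|b_i\|_t^2\Big).
$$
Bound the squared estimates in (10) by (8). The total coefficient of $\|b_a\|_t^2$ is then $(2-2M)/\beta\le0$, and that of $\sum_iq_i\|b_i\|_t^2$ is at most $40M/\beta$.

The bound on $\mathbb E^0P_t$ follows from $\operatorname{tr}(H_t\widehat H_t^{-1})\le2d$. Finally, (9) and (10) hold pathwise, and their right-hand sides are $\mathcal O(\nu^2)$. ∎

### A.3 Proof of Theorem 5.3

If $n\le M$, the bound $\mathrm{Reg}\le2n$ suffices. Assume $n>M$. For (2), choose $\theta^\star$ arbitrarily.

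*Step 1: a bound for each context set.* Let $R(\mathcal B,a)=\mathbb E\sum_tr_t(\mathcal B,a)$. Since $\mathcal B_t$ is independent of $\mathcal H_t$,
$$
\mathrm{Reg}(\pi)=\mathbb E^0R(\mathcal B^0,\pi(\mathcal B^0)).
$$
Let $J$ be the number of epochs. A completed epoch has $Z<ndM$, so $J\lesssim\Lambda$. Because $1-q_a\le\Gamma_t$, the term $\omega(1-q_a)$ in Lemma A.4 is cancelled by $\omega\Gamma_t$ in Lemma A.2. Thus, for every $a$,
$$
R(\mathcal B,a)\le X(\mathcal B):=2M+c_1+\mathbb E\Big[JM\log k+\sum_{t>M}\big(\omega_th_t(\mathcal B)+P_t(\mathcal B)\big)\Big].
\tag{11}
$$
The universal constant $c_1$ accounts for the events $\mathcal E_t^c$. The function $X$ is nonnegative and does not depend on $a$, so $\mathrm{Reg}\le\bar X:=\mathbb E^0X(\mathcal B^0)$.

Define
$$
\rho_t(\mathcal B)=1-q_t(\pi^\star(\mathcal B)\mid\mathcal B),\qquad
\rho_t=\mathbb E^0\rho_t(\mathcal B^0),\qquad
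N(\mathcal B)=\mathbb E\sum_t\rho_t(\mathcal B),
$$
and the random variables
$$
Q_1=\sum_t\rho_t,\qquad Q_2=\mathbb E^0\Big(\sum_t\rho_t(\mathcal B^0)\Big)^{1/2}\le\sqrt{Q_1}.
$$
We have $u_t\le\rho_t$. Within an epoch, $\tau_t$ is at least the running sum of $\rho_j(\mathcal B)$. Therefore
$$
\sum_{t\in\text{epoch}}\frac{\rho_t}{\sqrt{\tau_t}}\le2Q_2,\qquad
\sum_{t\in\text{epoch}}\frac1{\tau_t}\le\Lambda .
\tag{12}
$$

The ghost average of the bracket in (11) is always $\mathcal O(ndM\Lambda)$. The event that some $\mathcal E_t$ fails has probability at most $n^{-3}$, so it contributes $\mathcal O(K)$ to $\bar X$. In Steps 2 and 3 we assume that every $\mathcal E_t$ holds.

*Step 2: the cost of an epoch.* Consider an epoch with budget $Z$. Each charge $dM/\beta_t$ is at most $Z$, so the charges total at most $2Z$. Hence $\sum\mathbb E^0P_t\le160Z$.

By (7), $u_t\le2\bar u_t+3\xi_t$. Also $\sum Z\bar u_t/(Z+S_t)\le Z\log(1+n/Z)\le Z\Lambda$. With (12), these give
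$$
\sum\omega_tu_t\le2\sqrt{10}\,Q_2+2Z\Lambda+3M\Lambda .
$$
Apply Lemma A.3 and sum over the epochs, whose budgets double and are at least $M$. The ghost average of the bracket in (11) is then
$$
\lesssim\Lambda^2(Z_{\max}+Q_2),
\tag{13}
$$
where $Z_{\max}$ is the final budget.

*Step 3: the final budget.* Either $Z_{\max}=dM$, or $Z_{\max}=2Z$ for a completed epoch with budget $Z$. In the latter case, let $\mathcal I$ be the set of paid rounds of that epoch with $S_t>Z$. The stopping rule and $1/\omega_t\le1+S_t/Z$ imply
$$
Z\le2dM\Lambda+\frac{2dM}Z\sum_{t\in\mathcal I}\frac{S_t}{\tau_t},
\qquad\text{so}\qquad
Z\le2dM\Lambda+\Big(2dM\sum_{t\in\mathcal I}\frac{S_t}{\tau_t}\Big)^{1/2}.
\tag{14}
$$
By (7), $S_t\le\frac32(Q_1+M\Lambda)$. Thus, in every environment,
$$
Z_{\max}\lesssim dM\Lambda+\sqrt{dM\Lambda Q_1}.
\tag{15}
$$

Now suppose Assumption 5.2 holds. Keeping only the optimal action in the definition of $H_t$ gives
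$$
H_t\succeq(1/\kappa-\rho_t)I .
\tag{16}
$$
By (7), (12), and $\sum_{\tau\ge M}\tau^{-3/2}\le3/\sqrt M$,
$$
\frac{S_t}{\sqrt{\tau_t}}\le\sum_{j\in\text{epoch}}\frac{\bar u_j}{\sqrt{\tau_j}}\le G:=5(Q_2+\sqrt M).
$$
There are two cases.

- Some $t\in\mathcal I$ has $\rho_t\le1/(2\kappa)$. Then $\widehat H_t\succeq I/(4\kappa)$ by (7) and (16). Since the round is paid, $\omega_t^2<1024\kappa M/\tau_t$. Since $\omega_t\ge Z/(2S_t)$, we get $Z\le64\sqrt{\kappa M}\,G$.
- Every $t\in\mathcal I$ has $2\kappa\rho_t>1$. Then (12) gives $\sum_{\mathcal I}S_t/\tau_t\le2\kappa G\sum\rho_t/\sqrt{\tau_t}\le\kappa G^2$, which we substitute in (14).

In both cases,
$$
Z_{\max}\lesssim dM\Lambda+\sqrt{\kappa dM}\,(Q_2+\sqrt M).
\tag{17}
$$
Insert (15) and (17) in (13), and take expectations. We have $\mathbb EQ_1=\mathbb E^0N$ and, by Jensen's inequality, $\mathbb EQ_2\le\mathbb E^0\sqrt N$. Since $\kappa\ge1$,
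$$
\bar X\lesssim K+\sqrt{K\,\mathbb E^0N},
\qquad\text{and under diversity,}\qquad
\bar X\lesssim\kappa K+\sqrt{\kappa K}\;\mathbb E^0\sqrt N .
\tag{18}
$$

*Step 4: self-bounding for each context set.* The bounds $N\le n$ and $\mathrm{Reg}\le2n$ turn the first inequality of (18) into (2).

Next, replacing $\theta_t$ by $\theta^\star$ changes $R(\mathcal B,a)$ by at most $2C$. Applying (11) with $a=\pi^\star(\mathcal B)$ therefore gives
$$
\operatorname{gap}(\mathcal B)\,N(\mathcal B)\le X(\mathcal B)+2C .
$$
Use this where $\operatorname{gap}>x$, and use $N\le n$ elsewhere. Since $X\ge0$, we obtain
$$
\mathbb E^0N\le nF(x)+\bar X/x+2Cm_1(x).
$$
Taking square roots first and applying Cauchy–Schwarz gives
$$
\mathbb E^0\sqrt N\le\sqrt n\,F(x)+\sqrt{\bar Xm_1(x)}+\sqrt{2C}\,m_{1/2}(x).
$$
Substitute these in (18). Each resulting inequality has the form $\bar X\le A+\sqrt{B\bar X}$, which implies $\bar X\le2A+B$. This proves (3) and (4). ∎

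*Proof of Corollary 5.4.* Splitting $(x,1]$ into dyadic intervals gives $m_p(x)=\mathcal O((1+x^{\alpha-p})\log(e/x))$.

For (5), take $x=\max\{n^{-1/(2+\alpha)},C/n\}$. Since $C\le nx$, the right-hand side of (3) is $\widetilde{\mathcal O}(1/x+\sqrt{nx^\alpha}+\sqrt C)$.

For (6), take $x=\max\{n^{-1/2},C/n\}$. The right-hand side of (4) is then $\widetilde{\mathcal O}(1+x^{\alpha-1}+\sqrt n\,x^\alpha+\sqrt C)$. Substituting $x$ proves both claims. ∎

### A.4 Proof of Theorem 5.5

Constants here may depend on the parameters listed in the theorem. Let $\varepsilon_t=\sup_q\|\bar H_t(q)-H(q)\|$, where $q$ ranges over all softmax policies of quadratic scores. We first show that
$$
\mathbb E\varepsilon_t^4=\mathcal O(t^{-2}).
\tag{19}
$$
By the Gumbel-max representation, $q(a\mid\mathcal B)$ is an average over $\gamma\in\mathbb R^k$ of the indicator of
$$
\{\mathcal B: f(b_a)-\gamma_a<f(b_i)-\gamma_i\ \text{ for all } i\ne a\}.
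$$
As $(f,\gamma)$ varies, these sets are intersections of $k-1$ positivity sets from a finite-dimensional function space. They therefore form a VC class. Multiplying their indicators by a fixed entry of $b_ab_a^T$ gives a bounded VC-subgraph class. For such a class, the uniform deviation of the empirical mean of $t-1$ samples has $L^4$ norm $\mathcal O(t^{-1/2})$ [19, Theorems 2.6.7 and 2.14.1]. Summing over actions and matrix entries proves (19).

In a free round, $\|\widehat\theta_t\|\le4\kappa$ and $\|\mathbb E_t\widehat\theta_t-\theta_t\|\le4\kappa\varepsilon_t$. Since $\beta_t\ge16\kappa$, inequality (9) holds, and it gives
$$
\mathbb E_tT_t\le-r_t(\mathcal B,a)+(1-q_a)\big(8\kappa\varepsilon_t+128\kappa^2/\beta_t\big).
$$
Combine this with Lemmas A.2–A.4. The failure events cost $\sum_t\mathcal O(t^2\cdot t^{-4})=\mathcal O(1)$. Thus, for every $\pi$,
$$
\mathrm{Reg}(\pi)\le\mathcal O(1)+\sum_t\mathbb E\Big[\frac{Y_t}{\sqrt t}\big(1-q_t(\pi(\mathcal B^0)\mid\mathcal B^0)\big)^{3/4}+\mathbf 1\{t\text{ paid}\}\frac{80dM_t}{\beta_t}\Big].
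\tag{20}
$$
Here $Y_t=c_2(1+\sqrt t\,\varepsilon_t)$ for a constant $c_2\ge1$, and $\mathbb EY_t^4=\mathcal O(1)$ by (19). Each summand is $\mathcal O(t^{-1/2}\log t)$, which proves the adversarial bound.

In the stochastic regime, $\mathrm{Reg}=\mathrm{Reg}(\pi^\star)$ and $r_t(\mathcal B,\pi^\star(\mathcal B))\ge\operatorname{gap}(\mathcal B)\rho_t(\mathcal B)$. We may assume $\alpha\le2$, since a larger margin exponent implies exponent two. We bound the two terms in (20) in turn.

For $\rho\in[0,1]$ and $\lambda,g>0$, maximizing over $\rho$ shows that
$$
\lambda\rho^{3/4}\le\tfrac14g\rho+\min\{\lambda,\,7\lambda^4/g^3\}.
$$
Apply this with $\lambda=Y_t/\sqrt t$ and $g=\operatorname{gap}(\mathcal B^0)$. The remainder is at most $7Y_t^4t^{-1/2}\min\{1,(\sqrt t\,g)^{-3}\}$. By the margin condition,
$$
\mathbb E^0\min\{1,(\sqrt t\operatorname{gap})^{-3}\}\le\int_0^1F\big(y^{-1/3}t^{-1/2}\big)\,dy=\mathcal O(t^{-\alpha/2}).
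$$
This integral plays the role of the Laplace transform of the gap in [1], at prior concentration $\sqrt t$. The first terms of (20) therefore sum to at most $\frac14\mathrm{Reg}+\mathcal O(\sum_tt^{-(1+\alpha)/2})$.

By (16), a paid round has $\varepsilon_t>1/(4\kappa)$ or $\rho_t>1/(2\kappa)$. The first event has probability $\mathcal O(t^{-2})$ by (19), so it contributes $\mathcal O(1)$ in total. For the second, choose $x_0$ with $(cx_0)^\alpha=1/(4\kappa)$. The conditional expected regret of such a round is at least
$$
x_0(\rho_t-F(x_0))\ge x_0/(4\kappa).
$$
For all $t$ beyond a constant, this exceeds four times $80dM_t/\beta_t$. The second terms of (20) thus sum to at most $\frac14\mathrm{Reg}+\mathcal O(1)$.

Rearranging gives $\mathrm{Reg}=\mathcal O(\sum_{t\le n}t^{-(1+\alpha)/2})$, which yields the three rates. ∎

### A.5 Proof of Theorem 5.6

All losses below take values in $\{-1,1\}$.

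*Parts 1 and 2.* Fix $y\in(0,1]$, $n_0\in[n]$, and $s\in\{0,1/2\}$. With probability $p=y^\alpha/2$, the actions are $\pm e_1$. Otherwise, they are $(s\sigma,\pm1/2)$ for a uniform sign $\sigma$. Put $V=y^\alpha$ if $s=0$ and $V=1$ if $s=1/2$, and let
$$
\epsilon=\tfrac14\min\{y,(n_0V)^{-1/2}\}.
$$
For a hidden sign $v$, set $\theta^\star=(vy/4,1/2)$. Let $\theta_t=(v\epsilon,1/2)$ for $t\le n_0$, and $\theta_t=\theta^\star$ afterwards.

The two gaps are $y/2$ and $1/2$, so $F(x)\le(2x)^\alpha$. If $s=1/2$, then $\mathbb E^0[b^\star(b^\star)^T]\succeq I/8$. The corruption is zero if $y\le(n_0V)^{-1/2}$, and is at most $n_0y/4$ in any case. The policy $\pi^\star$ is optimal in every round, so no round contributes negative regret.

The KL divergence between sign variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Here all means lie in $[-3/8,3/8]$, and the selected first coordinate has second moment at most $V$. The laws of the first $n_0$ rounds under $v=\pm1$ therefore have divergence at most $5n_0\epsilon^2V\le5/16$. By Pinsker's inequality, their total variation distance is at most $1/2$.

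Averaged over $v$, the learner thus errs with probability at least $1/4$ whenever $\pm e_1$ is offered in these rounds. Each error costs $2\epsilon$. For one of the two signs,
$$
\mathrm{Reg}\ge\frac{n_0p\epsilon}2=\frac1{16}\,n_0y^\alpha\min\{y,(n_0V)^{-1/2}\}.
$$
Each of the following choices has corruption at most $C$.

| $s$ | $n_0$ | $y$ | Lower bound on $16\,\mathrm{Reg}$ |
|---|---|---|---|
| $0$ | $n$ | $\max\{n^{-1/(2+\alpha)},C/n\}$ | $\max\{n^{1/(2+\alpha)},\sqrt n(C/n)^{\alpha/2}\}$ |
| $1/2$ | $n$ | $\max\{n^{-1/2},C/n\}$ | $\max\{n^{(1-\alpha)/2},\sqrt n(C/n)^{\alpha}\}$ |
| $1/2$ | $\max\{1,\lceil C\rceil\}$ | $1$ | $\max\{1,\sqrt C\}$ |

The first and third rows prove Part 1. The second and third prove Part 2.

*Part 3.* Let $U$ be uniform on $[-1/2,1/2]$, and let the actions be $\pm(1/2,U)$. Set $\theta^\star=(\vartheta,1/2)$ with $|\vartheta|\le1/4$. The gap is $|U+\vartheta|$, so $F(x)\le2x$. Also $\mathbb E^0[b^\star(b^\star)^T]=\operatorname{diag}(1/4,1/12)$.

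Let $\delta_t$ be the conditional probability of an error in round $t$, given the past. Since $U$ has density one, the conditional regret is at least
$$
\int_{-\delta_t/2}^{\delta_t/2}|x|\,dx=\delta_t^2/4 .
$$
Let $\widehat\vartheta_t$ be $1/2$ minus the conditional probability of selecting $+(1/2,U)$. The optimal policy selects that action with probability $1/2-\vartheta$, so $|\widehat\vartheta_t-\vartheta|\le\delta_t$.

Each round carries Fisher information at most $(1/4)/(1-9/64)<1$ about $\vartheta$. The prior density $4\cos^2(2\pi\vartheta)$ on $[-1/4,1/4]$ vanishes at the endpoints and has Fisher information $16\pi^2$. The van Trees inequality [20] bounds the Bayes squared error below by the reciprocal of the total information:
$$
\mathbb E(\widehat\vartheta_t-\vartheta)^2\ge\frac1{t+16\pi^2}.
$$
The Bayes regret is therefore at least $\frac14\sum_{t\le n}(t+16\pi^2)^{-1}=\Omega(\log n)$. ∎
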